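# How Long Can Graph Random Features Simulate Diffusion?

Claude

*Autonomous unpublished manuscript*

## Abstract

Reid, Choromanski and Weller (2023) introduced *antithetic termination* for graph random features (GRFs) and used it to simulate graph diffusion, applying one random estimate of the time-step operator many times. We determine how many walkers per node this simulation needs to reach time $t$. On regular graphs with small time steps, independent sampling needs $\Theta(t^2)$ walkers in the worst case and antithetic termination needs $\Theta(t)$, with constants independent of the size and degree of the graph. No coupling of the walks that leave a common node improves the order $t$, even if it couples their directions: with $m$ walkers, the simulation grows at least like $e^{ct/m}$ on every large unweighted regular graph of degree at least $4m$. Coupling walks from *different* nodes breaks this barrier. On unweighted regular graphs with $N$ nodes, $O(\sqrt t\log N)$ walkers then suffice in the continuous-time limit, and $\Omega(\sqrt t)$ are necessary.

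## 1 Introduction and related work

Kernels built from the graph Laplacian let learning algorithms use the geometry of a network (Smola and Kondor, 2003), but they are expensive to compute. *Graph random features* (Choromanski, 2023) replace them with sparse factorisations, obtained by sending $m$ random walks out of each node.

Correlating these walks can improve the estimate. Reid et al. (2023) coupled their lengths by *antithetic termination*. They proved a variance reduction for entries of the $2$-regularised Laplacian kernel, and suggested that coupling directions might do better. *Repelling random walks* (Reid et al., 2024a) couple directions. Their kernel guarantee is a variance inequality for a simplified variant on trees and grids, in the limit of a small regulariser. Reid et al. (2025) optimise a coupling of lengths by optimal transport. All these schemes correlate only walks that start at the same node.

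Reid et al. (2023, Sec. 4.2) also proposed an application: estimate the backward Euler operator of the heat equation once, then raise the estimate to a high power. At time $t=1$, antithetic termination reduced their simulation error by up to about a half. Entrywise variance bounds say little about this procedure, because the same errors act at every step. Later work estimates the heat kernel directly (Reid et al., 2024b; Feinberg and Li, 2024) or multiplies independent estimates (Choromanski et al., 2025). The last of these papers examines the reuse of walks experimentally. We know of no earlier upper or lower bound on the number of walkers that the simulation requires.

We therefore ask: **for how long can $m$ walkers per node simulate diffusion, and how much can a coupling extend this time?** On unweighted regular graphs with small steps, the worst-case horizon has order

- $\sqrt m$ for independent walkers;
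- $m$ for antithetic termination, and also for the best coupling of walks from a common node;
- $m^2$, up to logarithmic factors in $N$, for the best coupling of all the walks.

Thus the advantage of antithetic termination is unbounded in this application. Improving its order requires correlations of a kind that the schemes above do not use.

The problem is related to spectral sparsification (Spielman and Srivastava, 2011), including its degree-preserving form (Chu et al., 2018). Sparsifiers may choose their sampling probabilities and edge weights. Here both are fixed by the GRF algorithm, and only the dependence between walks is free.

**Sec. 2** describes the simulation. **Sec. 3** defines the couplings, states our results and sketches the arguments. **Sec. 4** works through three examples. Complete proofs are in **App. A**.

## 2 Graph diffusion and GRFs

### 2.1 The heat equation and its discretisation

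Consider an undirected graph on $N$ nodes, with no loops, nonnegative weight matrix $W$ and degrees $d_i=\sum_jW_{ij}>0$. It is *regular* if all $d_i$ are equal, and *simple* if all weights are $0$ or $1$. Put
$$D=\operatorname{diag}(d_i),\quad T=D^{-1}W,\quad S=D^{-1/2}WD^{-1/2},\quad L=I-S,\quad \Lambda=\frac{\max_i d_i}{\min_i d_i}.$$
The spectrum of $L$ lies in $[0,2]$. Diffusion for time $t$ sends a state $u$ to $e^{-tL}u$.

Take an even number $n$ of steps of size $\delta=t/n\le\frac12$. The backward Euler approximation is $K^nu$, where $K=(I+\delta L)^{-1}$. We measure errors against $K^nu$, so that they reflect sampling alone. We also allow the continuous-time limit $n=\infty$, in which $\delta=0$ and $K^n$ means $e^{-tL}$.

### 2.2 Simulation with graph random features

Fix a termination probability $p\in(0,\frac12]$ and set
$$q=1-p,\qquad a=\frac{\delta}{1+\delta}\le\frac13,\qquad r=\frac aq\le\frac23 .$$
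We will often use $\sum_{k\ge1}r^{k-1}\le3$ and $\sum_{k\ge1}kr^{k-1}\le9$.

At each step a walker terminates with probability $p$, and otherwise moves according to $T$. A walk $i=v_0,\dots,v_\ell$ deposits the load $r^k\sqrt{d_i/d_{v_k}}$ at $v_k$. Row $i$ of the feature matrix $\Phi$ is $1-a$ times the average deposit of $m$ walks from $i$. Equivalently,
$$\Phi=(1-a)I+aQ,\qquad Q_{iy}=\frac{1-a}{mq}\sqrt{\frac{d_i}{d_y}}\sum_{\text{walks from }i}\ \sum_{k=1}^{\ell}r^{k-1}\,\mathbb I(v_k=y).\tag{1}$$
Then $\mathbb EQ=(1-a)\sum_{k\ge1}a^{k-1}S^k$ and $\mathbb E\Phi=K$.

The simulation of Reid et al. (2023) estimates $K^2$ by $\Phi\Phi^\top$ and returns $Mu$, where
$$M=(\Phi\Phi^\top)^{n/2}.$$
Write $\operatorname{sym}A=(A+A^\top)/2$. Letting $n\to\infty$ with the walks fixed gives
$$M=e^{-t\widehat L},\qquad \widehat L=I-\operatorname{sym}Q,\qquad Q_{iy}=\sqrt{\frac{d_i}{d_y}}\,\frac{F_{iy}}{mq},\tag{2}$$
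where $F_{iy}$ counts the walkers from $i$ whose first step is to $y$. This $Q$ is (1) with $a=r=0$. In all cases $M$ has nonnegative entries.

Norms are Euclidean for vectors and spectral for matrices. The positive constants $c,C$ depend at most on $p$ and may change between occurrences.

## 3 Couplings and the simulation horizon

**Definition 3.1 (Couplings).** A *coupling* is a joint law of the $mN$ walks under which each walk has the law of Sec. 2.2. It may depend on the graph, $t$ and $n$.

- It is *node-wise* if the ensembles leaving different nodes are independent.
- It is *length-only* if, given all the lengths, the walkers move independently according to $T$.
- It is a *$b$-block coupling* if the walkers at each node are divided into blocks of size $b$, and all blocks are independent.

If $s_k$ walkers of a block take at least $k$ steps, the block's *total load* is $\mu=\sum_{k\ge1}r^{k-1}s_k$. We write $\nu$ for the largest value of $\operatorname{Var}(\mu)/b$ over all blocks.

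Independent sampling has $b=1$ and $\nu\le9$.

Antithetic termination is a length-only block coupling. At each step a block draws a fresh uniform variable modulo $1$. Each walker adds its own offset and terminates if the result is below $p$. *Antithetic pairs* use the offsets $0,\frac12$. When $b=1/p$ is an integer, a *full antithetic ensemble* uses $0,p,\dots,(b-1)p$. The two coincide at $p=\frac12$. In a full ensemble $s_1=b-1$ always, so
$$\nu\le 9br^2\le36b\delta^2.\tag{3}$$

We also consider *stratified termination*, a form of systematic sampling. Each node independently draws $U$ uniformly from $[0,1)$. Exactly $\lfloor mq^k+U\rfloor$ of its walkers take at least $k$ steps. The resulting lengths are assigned in random order, and directions are independent.

### 3.1 Theoretical results

**Theorem 3.2 (Simulation error).** For a $b$-block coupling on any graph, put
$$\varepsilon^2=\frac{b\Lambda t+\nu t^2}{m}.$$
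For stratified termination, put $\varepsilon^2=\Lambda t/m$. If $\varepsilon\le c$, then for every $u$,
$$\mathbb E\|Mu-K^nu\|^2\le C\varepsilon^2\|u\|^2 .$$

The bound involves neither $N$ nor a spectral gap. By (3), full antithetic ensembles multiply its $t^2$ term by $O(\delta^2)$. The next theorem shows that this term is necessary.

In the following two theorems the graph is regular and $u_*=\mathbf 1/\sqrt N$. The correct output is $K^nu_*=u_*$, which has norm one.

**Theorem 3.3 (The cost of a fluctuating load).** Suppose that $mN\ge C$. Directions may be coupled arbitrarily.

1. If the lengths are independent, or are generated by antithetic pairs with $p<\frac12$, then $\|Mu_*\|\ge\exp(ct/\sqrt{mN})$ with probability at least $\frac25$.
2. If the lengths are generated by full antithetic ensembles, then $\|Mu_*\|\ge\exp(c\delta t/\sqrt{mN})$ with probability at least $\frac25$.

Part 1 includes repelling walks with independent termination. Our main lower bound covers every node-wise scheme.

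**Theorem 3.4 (The node-wise barrier).** Take any node-wise coupling on any simple $d$-regular graph. Suppose that either (a) $d\ge4m$, or (b) $d\ge2$ and the coupling is length-only. Then, with probability at least $1-\exp(-cN/m^2)$,
$$\|Mu_*\|\ge\tfrac12\exp(ct/m).$$

Correlations between different start nodes can pass this barrier, but only by a limited amount.

**Theorem 3.5 (Couplings across nodes).**

1. For every $m$ there are a connected simple regular graph with $O(m)$ nodes and a unit vector $u$ with the following property. For all $t\ge Cm^2$, all $n$ and every coupling, $\|Mu-K^nu\|\ge\frac14$ with probability at least $\frac9{10}$. On a suitable weighted regular graph, the same holds for all $t\ge Cm$.
2. Let $n=\infty$ and $t\ge1$, and let $mq$ be an integer. Suppose that $\gamma=(\sqrt t\log N/m)^{1/2}\le c$. Then every simple regular graph on $N$ nodes has a coupling for which $\|M-e^{-tL}\|\le C\gamma$ with probability at least $\frac9{10}$.

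Call a simulation *accurate* if $\mathbb P(\|Mu-K^nu\|\le\frac15)\ge\frac23$ for each unit vector $u$.

**Corollary 3.6 (Number of walkers).** Let $p=\frac12$, $n=\infty$ and $t\ge1$. The even number of walkers per node needed for accuracy on every graph in a class is as follows.

| Coupling | Simple regular graphs | Weighted regular graphs |
|---|---|---|
| Independent | $\Theta(t^2)$ | $\Theta(t^2)$ |
| Antithetic termination | $\Theta(t)$ | $\Theta(t)$ |
| Best node-wise coupling | $\Theta(t)$ | $\Theta(t)$ |
| Best coupling | $\Omega(\sqrt t)$ and $O(\sqrt t\log N)$ | $\Theta(t)$ |

At any step size $\delta\le\frac12$, on either class, antithetic termination needs $\Theta(t+\delta^2t^2)$ walkers. Stratified termination needs $\Theta(t)$, which is optimal among node-wise couplings.

*Proof.* The upper bounds follow from Theorem 3.2 with $\Lambda=1$, Eq. (3) and Markov's inequality, and from Theorem 3.5(2). For the lower bounds, apply Theorem 3.3 to a complete graph of sufficiently large constant size, apply Theorem 3.4 to a complete graph on $Cm^2$ nodes, and use Theorem 3.5(1). ∎

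#### 3.1.1 Proof sketch

Take $n=\infty$ and a regular graph. Then $\widehat L$ is the Laplacian of the sampled first steps, minus a diagonal matrix with entries
$$\frac{\text{departures from }i+\text{arrivals at }i}{2mq}-1 .$$
This random potential creates and destroys heat.

With independent termination, its average over a small graph has order $m^{-1/2}$. Antithetic termination fixes the number of departures. The potential then sums to zero, and it affects the growth rate only at second order, $1/m$. To prove this uniformly over graphs, we expand $M$ in powers of the noise. We bound the $k$th term using the resolvent of $L$ at time scale $t/k$, and the fact that each product in that term involves at most $k$ blocks.

A node-wise coupling cannot fix the arrivals when the degree is large. A test vector tilted towards nodes with excess arrivals shows that growth at rate $c/m$ does occur. Across nodes, we can balance the arrivals by discrepancy minimisation. The remaining obstruction is a bottleneck that no walker crosses.

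## 4 Examples

### 4.1 The original parameters

Reid et al. (2023) use antithetic pairs with $p=\frac12$ and $\delta=10^{-3}$. Here $\delta^2t^2\le t$ for all $t\le10^6$, so the linear term dominates over a long range. Their experiment takes $t=1$, where the orders $t$ and $t^2$ have not yet separated.

They also remark that $p=\frac12$ works particularly well. Theorem 3.3 supplies a reason in this application: for any fixed $p<\frac12$, antithetic pairs need $\Omega(t^2)$ walkers.

### 4.2 Long cycles

The advantage over independent sampling persists on arbitrarily large graphs. Fix a regular graph and $t\ge1$, take $n=\infty$ and $p=\frac12$, and sample independently. Duhamel's formula gives
$$Mu_*-u_*=\int_0^te^{-sL}\,ds\ \operatorname{sym}(Q-S)u_*+O_{t,N}(\|Q-S\|^2).$$
The remainder has mean square $O_{t,N}(m^{-2})$. Given the lengths, $Q-S$ has mean $\operatorname{diag}(z)S$, where the $z_i$ are independent, centred and of variance $1/m$. Also $\operatorname{sym}(\operatorname{diag}(z)S)u_*=(I+S)z/(2\sqrt N)$. Jensen's inequality therefore yields
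$$\liminf_{m\to\infty}m\,\mathbb E\|Mu_*-u_*\|^2\ge\frac1N\sum_{\lambda\in\operatorname{spec}L}\Big(1-\frac\lambda2\Big)^2\Big(\int_0^te^{-s\lambda}ds\Big)^2 .$$

On a cycle the eigenvalues are $1-\cos(2\pi j/N)$, and at least $cN/\sqrt t$ of them are at most $1/t$. The right side is then at least $ct^{3/2}$, whatever the length of the cycle. For antithetic termination, Theorem 3.2 bounds the corresponding limit superior by $Ct$.

### 4.3 Heat started at one node

The node-wise barrier also affects one-hot initial states, since
$$\frac1N\sum_i\|(M-K^n)e_i\|^2\ge\frac1N\|(M-K^n)u_*\|^2 .$$
On a complete graph with $Cm^2$ nodes, Theorem 3.4 makes this average exceed $1$, with probability at least $\frac9{10}$, once $t\ge C'm\log(2m)$.

## 5 Conclusion

For diffusion simulation on regular graphs, antithetic termination reduces the required number of walkers from order $t^2$ to order $t$. This is the best order available to any coupling of walks from a common node. On simple regular graphs, coupling across nodes gives a second quadratic saving, up to a factor $\log N$, and no coupling gives more.

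## 6 Limitations

The lower bounds concern **the estimator of Sec. 2.2**. They do not cover methods that redraw features, use two independent feature matrices, renormalise the estimate or change the marginal law of the walks.

The construction in Theorem 3.5(2) requires **global coordination**. We prove it only for simple regular graphs in the continuous-time limit, and we do not know whether its **factor $\log N$** is necessary. Theorem 3.2 covers irregular graphs, but we have not optimised its **dependence on $\Lambda$**. We report no numerical experiments.

## 7 Acknowledgement of earlier ideas

The simulation scheme and antithetic ensembles are due to Reid et al. (2023). Growth caused by a frozen random potential is familiar from the parabolic Anderson model (König, 2016).

Lemma A.1 is a version of the standard bound on creation and annihilation operators. Sethuraman et al. (2000) combine bounds of this kind with resolvents, and Bandeira et al. (2026) use such operators for matrix concentration. Lemma A.3 adapts Foster's theorem on effective resistances. Repeated halving is a classical method in discrepancy theory.

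## A Appendix

For $\tau>0$, write $J_\tau=(L+\tau^{-1}I)^{-1}$. Thus $J_\tau\preceq\tau I$ and $J_\tau^{1/2}LJ_\tau^{1/2}\preceq I$.

### A.1 On powers of a randomly perturbed operator

Let $(\omega_j)$ be finitely many independent random variables. Give complex random vectors the inner product $\langle\varphi,\psi\rangle=\mathbb E\,\varphi^*\psi$ and the associated norm $\|\cdot\|_{L^2}$. Let $\mathcal H_k$ be the span of the square-integrable vectors that each depend on at most $k$ of the $\omega_j$.

**Lemma A.1.** Let $Y_j=Y_j(\omega_j)$ be centred symmetric matrices with $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j^2\|\le\sigma^2$. If $\psi\in\mathcal H_{k-1}$, then $\sum_jY_j\psi\in\mathcal H_k$ and
$$\Big\|\sum_jY_j\psi\Big\|_{L^2}\le(2\sigma\sqrt k+Rk)\|\psi\|_{L^2}.$$

*Proof.* The first claim is immediate. Let $P_j$ average over $\omega_j$, and put $\Delta_j=1-P_j$. The Hoeffding decomposition of any $\varphi\in\mathcal H_k$ has components of order at most $k$, so
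$$\sum_j\|\Delta_j\varphi\|_{L^2}^2\le k\|\varphi\|_{L^2}^2.$$
Since $P_j\varphi$ is independent of $Y_j$, Jensen's inequality gives
$$\sum_j\|Y_jP_j\varphi\|_{L^2}^2=\sum_j\langle P_j\varphi,(\mathbb EY_j^2)P_j\varphi\rangle\le\sum_j\langle\varphi,(\mathbb EY_j^2)\varphi\rangle\le\sigma^2\|\varphi\|_{L^2}^2.$$
Centring gives $\langle P_j\varphi,Y_jP_j\psi\rangle=0$. Hence
$$\langle\varphi,Y_j\psi\rangle=\langle\Delta_j\varphi,Y_jP_j\psi\rangle+\langle Y_jP_j\varphi,\Delta_j\psi\rangle+\langle\Delta_j\varphi,Y_j\Delta_j\psi\rangle .$$
Sum over $j$, apply Cauchy–Schwarz to each of the three sums, and take $\varphi=\sum_jY_j\psi$. ∎

**Lemma A.2.** Let $n$ be finite. Let $\Phi=K+\delta(E_0+\sum_{j\ge1}E_j)$ be any random matrix in which $E_0$ is deterministic and the finitely many other $E_j$ are independent and centred. Let $\varepsilon\le\frac1{50}$. Suppose that for every $\tau\in(0,t]$, the matrices $A_j=J_\tau^{1/2}E_jJ_\tau^{1/2}$ satisfy
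$$\|A_0\|\le\varepsilon,\qquad \|A_j\|\le\frac{\varepsilon\tau}t\ \ (j\ge1),\qquad \Big\|\sum_{j\ge1}\mathbb EA_jA_j^\top\Big\|,\ \Big\|\sum_{j\ge1}\mathbb EA_j^\top A_j\Big\|\le\frac{\varepsilon^2\tau}t .$$
Then $\|(\Phi\Phi^\top)^{n/2}u-K^nu\|_{L^2}\le80\varepsilon\|u\|$ for every deterministic $u$.

*Proof.* Write $\mathcal D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Put $B=\mathcal D(K)$, $Z=\mathcal D(\Phi-K)$ and $\bar u=(u,0)$. Since $n$ is even, the error is the first component of
$$(B+Z)^n\bar u-B^n\bar u=\sum_{k=1}^nX_k\bar u,$$
where $X_k$ is the sum of the products containing exactly $k$ factors $Z$.

Fix $k$. Put $\tau=t/k$, $\rho=1+k/n$ and $G_z=(zI-B)^{-1}$. Let $\operatorname{av}$ denote the average over the circle $|z|=\rho$. Expanding $G_z=\sum_{s\ge0}z^{-s-1}B^s$ shows that
$$X_k=\operatorname{av}\ z^{n+1}G_z(ZG_z)^k.\tag{4}$$

Let $H=\frac\delta2(J_\tau^{-1}\oplus J_\tau^{-1})$, which commutes with $B$. An eigenvalue $\lambda$ of $L$ gives eigenvalues $x=\pm(1+\delta\lambda)^{-1}$ of $B$ and $h=(\delta\lambda+k/n)/2$ of $H$. Since $\delta\lambda\le1$, we have $h\le\rho-|x|$. Moreover,
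$$\operatorname{av}|z-x|^{-2}=\frac1{\rho^2-x^2}\le\frac1{\rho-|x|}.$$
Consequently, on the circle and for every vector $f$,
$$\|H^{1/2}G_zH^{1/2}\|\le1,\qquad \operatorname{av}\|H^{1/2}G_zf\|^2\le\|f\|^2.\tag{5}$$

Put $Y=H^{-1/2}ZH^{-1/2}=2\sum_{j\ge0}\mathcal D(A_j)$. Apply Lemma A.1 to the matrices $\mathcal D(A_j)$, $j\ge1$, with $R=\varepsilon/k$ and $\sigma^2=\varepsilon^2/k$. Including the term $A_0$ gives $\|Y\psi\|_{L^2}\le8\varepsilon\|\psi\|_{L^2}$ for $\psi\in\mathcal H_{k-1}$.

Now write
$$G_z(ZG_z)^k\bar u=G_zH^{1/2}\,Y\,(H^{1/2}G_zH^{1/2}\,Y)^{k-1}\,H^{1/2}G_z\bar u .$$
Deterministic matrices preserve each $\mathcal H_i$, so every factor $Y$ here acts on an element of $\mathcal H_{k-1}$. For any square-integrable $\varphi$, Eqs. (4) and (5) and Cauchy–Schwarz give
$$|\langle\varphi,X_k\bar u\rangle|\le\rho^{n+1}(8\varepsilon)^k\operatorname{av}\big(\|H^{1/2}G_{\bar z}\varphi\|_{L^2}\|H^{1/2}G_z\bar u\|\big)\le2(8e\varepsilon)^k\|\varphi\|_{L^2}\|u\|.$$
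Thus $\|X_k\bar u\|_{L^2}\le2(8e\varepsilon)^k\|u\|$. Summing over $k$ proves the lemma. ∎

### A.2 On the simulation error (proof of Theorem 3.2)

Define
$$\beta_{iy}=\sqrt{d_i/d_y}\,e_y-e_i,\qquad \Gamma_k(i)=\sum_y(T^k)_{iy}\,\beta_{iy}\beta_{iy}^\top .$$

**Lemma A.3.** For every $k\ge1$ and $\tau>0$,
$$\sum_i\Gamma_k(i)\preceq2kL,\qquad \sum_i\operatorname{tr}\big(J_\tau\Gamma_k(i)\big)\,e_ie_i^\top\preceq8k\Lambda\tau\,J_\tau^{-1}.$$

*Proof.* By reversibility, the matrix
$$(T^k)_{iy}\,\beta_{iy}\beta_{iy}^\top=d_i(T^k)_{iy}\,D^{-1/2}(e_y-e_i)(e_y-e_i)^\top D^{-1/2}\tag{6}$$
is unchanged when $i$ and $y$ are exchanged. Its sum over unordered pairs is $I-S^k$. We have $I-S^k\preceq kL$, because $1-x^k\le k(1-x)$ on $[-1,1]$. This proves the first claim.

For the second, put $\lambda_{iy}=(T^k)_{iy}\,\beta_{iy}^\top J_\tau\beta_{iy}$. The sum of (6) over unordered pairs inside a set $\mathcal A$ has rank at most $|\mathcal A|$ and is at most $kJ_\tau^{-1}$. Conjugating by $J_\tau^{1/2}$ and taking the trace gives
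$$\sum_{i,y\in\mathcal A}\lambda_{iy}\le2k|\mathcal A|.$$
Apply this to $\mathcal A=\{i:f_i^2>s\}$ and integrate over $s>0$. For every vector $f$ we obtain
$$\sum_{i,y}\lambda_{iy}\min(f_i^2,f_y^2)\le2k\|f\|^2.$$

The identity $f_i=\sqrt{d_i/d_y}\,f_y-\beta_{iy}^\top f$ implies
$$f_i^2\le2\Lambda\min(f_i^2,f_y^2)+2(\beta_{iy}^\top f)^2.$$
Also $\lambda_{iy}\le2\Lambda\tau(T^k)_{iy}$, since $\|\beta_{iy}\|^2\le2\Lambda$. Using the first claim, we conclude that
$$\sum_{i,y}\lambda_{iy}f_i^2\le4k\Lambda\|f\|^2+8k\Lambda\tau f^\top Lf\le8k\Lambda\tau f^\top J_\tau^{-1}f.\qquad∎$$

**Block couplings.** First let $n$ be finite. For a block $j$ at node $i$, with total load $\mu_j$, put
$$g_j=\sum_{\text{walks in block }j}\ \sum_{k=1}^\ell r^{k-1}\beta_{iv_k},\qquad \xi_j=g_j+\mu_je_i .$$
By (1), $\Phi=K+\delta\sum_jE_j$, where
$$E_j=e_iw_j^\top,\qquad w_j=\frac{(1-a)^2}{mq}(\xi_j-\mathbb E\xi_j).$$
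These matrices are independent and centred. The prefactor is at most $2/m$, and $\|\xi_j\|\le3b\sqrt\Lambda$. In the notation of Lemma A.2, this gives
$$\|A_j\|\le12b\sqrt\Lambda\,\tau/m.\tag{7}$$

Cauchy–Schwarz over the walks and steps of the block gives $\mathbb Eg_jg_j^\top\preceq3b^2\sum_kr^{k-1}\Gamma_k(i)$. This uses only the marginal laws of the walks. Furthermore,
$$\operatorname{Cov}(\xi_j)\preceq2\,\mathbb Eg_jg_j^\top+2b\nu\,e_ie_i^\top.$$
Summing over the $m/b$ blocks at $i$,
$$\Sigma_i:=\sum_{j\text{ at }i}\mathbb Ew_jw_j^\top\preceq\frac{24b}m\sum_{k\ge1}r^{k-1}\Gamma_k(i)+\frac{8\nu}m\,e_ie_i^\top.\tag{8}$$

The two variance matrices in Lemma A.2 are
$$\sum_j\mathbb EA_j^\top A_j=\sum_i(J_\tau)_{ii}\,J_\tau^{1/2}\Sigma_iJ_\tau^{1/2},\qquad \sum_j\mathbb EA_jA_j^\top=\sum_i\operatorname{tr}(J_\tau\Sigma_i)\,J_\tau^{1/2}e_ie_i^\top J_\tau^{1/2}.$$
Insert (8) and use $J_\tau\preceq\tau I$. The first and second claims of Lemma A.3, respectively, bound their norms by
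$$C\,\frac{b\Lambda\tau+\nu\tau^2}m\le C\varepsilon^2\,\frac\tau t.$$
By (7), we also have $\|A_j\|\le12\varepsilon^2\tau/t$. Lemma A.2 therefore applies with $E_0=0$ and with $C\varepsilon$ in place of $\varepsilon$.

**Stratified termination.** Condition on the lengths and treat each walker as a block. Each total load is now deterministic. After centring conditionally, (7) and (8) hold with $b=1$ and $\nu=0$.

Let $s_k(i)$ be the number of walkers from $i$ that take at least $k$ steps. The conditional mean contributes
$$E_0=\frac{(1-a)^2}{mq}\sum_{k\ge1}r^{k-1}\operatorname{diag}\big(s_k(i)-mq^k\big)S^k .$$
Since $|s_k(i)-mq^k|\le1$, we have $\|E_0\|\le6/m$ and so $\|A_0\|\le6\varepsilon^2$. Apply Lemma A.2 conditionally and average over the lengths.

**The continuous-time limit.** Keep the coupling fixed and let $n\to\infty$. Both $M$ and $\nu$ converge to their values at $n=\infty$. Fatou's lemma gives the result, after decreasing $c$. ∎

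### A.3 On fluctuating loads (proof of Theorem 3.3)

**Lemma A.4.** If $f^\top(Q-I)f\ge\kappa\|f\|^2$ with $0\le\kappa\le1$, then $f^\top Mf\ge e^{t\kappa/2}\|f\|^2$.

*Proof.* Take $\|f\|=1$. For finite $n$, Jensen's inequality over the spectrum of $\Phi\Phi^\top$ gives
$$f^\top Mf\ge\|\Phi^\top f\|^n\ge(f^\top\Phi f)^n\ge(1+a\kappa)^n\ge\exp\frac{na\kappa}{1+a}=\exp\frac{t\kappa}{1+2\delta}.$$
For $n=\infty$, Jensen's inequality gives $f^\top Mf\ge e^{-tf^\top\widehat Lf}\ge e^{t\kappa}$. ∎

On a regular graph,
$$u_*^\top(Q-I)u_*=\frac{1-a}{mqN}\sum_j(\mu_j-\mathbb E\mu_j).\tag{9}$$
This depends only on the lengths. The sum has $mN/b$ independent, identically distributed terms.

In part 1, put $\zeta=\mu$. Then $\mathbb E[\zeta\mid s_1]=s_1/(1-a)$, so $\operatorname{Var}\zeta\ge\operatorname{Var}s_1$. The latter equals $pq$ for independent lengths and $2p(1-2p)$ for antithetic pairs.

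In part 2, write $\mu=b-1+r\zeta$, where $\zeta=\sum_{k\ge2}r^{k-2}s_k$. Here $s_2$ equals $b-1$ with probability $p$ and $b-2$ otherwise. Since $\mathbb E[\zeta\mid s_2]=s_2/(1-a)$, we get $\operatorname{Var}\zeta\ge pq$.

In each case $0\le\zeta\le3b$ and $\operatorname{Var}\zeta\ge c$. By the Berry–Esseen theorem, when $mN\ge C$ the centred sum of the $\zeta$'s exceeds one tenth of its standard deviation with probability at least $\frac25$. On this event, (9) is at least $c/\sqrt{mN}$ in part 1 and at least $cr/\sqrt{mN}$ in part 2. Since $r\ge2\delta/3$, Lemma A.4 completes the proof. ∎

### A.4 On the node-wise barrier (proof of Theorem 3.4)

Put $V=Q\mathbf 1+Q^\top\mathbf 1-2\cdot\mathbf 1$. The matrix $\mathbb EQ$ is doubly stochastic, so $\mathbb EV=0$.

#### A.4.1 The arrivals fluctuate

We show that $\mathbb E|V_y|\ge c/\sqrt m$ at every node $y$. In each case we construct a copy $V'$ of $V$ and write $V_y-V_y'$ as a sum of symmetric terms $\Delta$. We also mark some of the walkers whose first step is to $y$. Note that the prefactor in (1) is at least $2/(3m)$.

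*Case (a).* Redraw all walks independently, obtaining $Q'$ and $V'$. Grouping by start node gives $V_y-V_y'=\sum_i\Delta_i$, with independent symmetric terms. For $i\ne y$ we have $\Delta_i=Q_{iy}-Q'_{iy}$.

Every entry of $S^k$, $k\ge1$, is at most $1/d$. Hence $\mathbb EQ'_{iy}\le1/d\le1/(4m)$, and $Q'_{iy}\le1/(2m)$ with probability at least $\frac12$. When this happens, mark all $F_{iy}$ walkers that step first from $i$ to $y$. If at least one is marked, then
$$\Delta_i\ge\frac{2F_{iy}}{3m}-\frac1{2m}\ge\frac{F_{iy}}{6m}.$$

*Case (b).* Keep the lengths and redraw the directions. The row sums of $Q$ do not change. Given the lengths, $V_y-V_y'$ is a sum of independent symmetric terms, one for each walker.

Mark a walker if its first step is to $y$ and its redrawn walk does not visit $y$ at any of steps $1,\dots,4$. The second event has conditional probability at least $(1-1/d)^4\ge\frac1{16}$. For a marked walker,
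$$\Delta\ge\frac2{3m}\Big(1-\frac{r^4}{1-r}\Big)\ge\frac1{6m}.$$

*Both cases.* Let $X$ be the number of marked walkers. Then $\sum\Delta^2\ge X/(36m^2)$ and $\mathbb EX\ge mq/16$. Moreover, $X\le\sum_iF_{iy}$. This is a sum of independent variables in $[0,m]$ with total mean $mq$, so $\mathbb EX^2\le2m^2$. Hölder's inequality gives
$$\mathbb E\sqrt X\ge\frac{(\mathbb EX)^{3/2}}{(\mathbb EX^2)^{1/2}}\ge c\sqrt m .$$
By symmetry of the terms and Khintchine's inequality,
$$2\,\mathbb E|V_y|\ge\mathbb E|V_y-V_y'|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum\Delta^2\Big)^{1/2}\ge\frac c{\sqrt m}.$$

Since $V_y$ is centred, we can fix a constant $0<c_0\le\frac13$ such that $\eta=c_0/\sqrt m$ satisfies
$$\mathbb E(V_y)_+\ge2\eta\quad\text{for all }y.\tag{10}$$

#### A.4.2 The fluctuations create heat

Let $g_y=\mathbb I(V_y>0)$ and $f=\mathbf 1+\eta g$. Expanding the quadratic form and using $g^\top Qg\ge0$,
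$$\frac1Nf^\top(Q-I)f\ \ge\ \Xi:=\frac1N\sum_y\Big(\frac{V_y}2+\eta(V_y)_+\Big)-\eta^2 .$$
By (10), $\mathbb E\,\Xi\ge\eta^2$.

The rows of $Q$ are independent and nonnegative, and each has sum at most $6$. Replacing one row changes $V$ by at most $18$ in $\ell^1$, so it changes $\Xi$ by at most $18/N$. McDiarmid's inequality gives
$$\mathbb P(\Xi<\eta^2/2)\le\exp(-cN\eta^4)\le\exp(-c'N/m^2).$$

Suppose that $\Xi\ge\eta^2/2$. Since $N\le\|f\|^2\le2N$, Lemma A.4 applies with $\kappa=\eta^2/4$. The entries of $M$ are nonnegative and $(1+\eta)^2\le2$. Therefore
$$\|Mu_*\|\ge\frac{\mathbf 1^\top M\mathbf 1}N\ge\frac{f^\top Mf}{(1+\eta)^2N}\ge\frac12\exp\Big(\frac{c_0^2t}{8m}\Big).\qquad∎$$

### A.5 Beyond node-wise couplings (proof of Theorem 3.5)

#### A.5.1 A bottleneck that every coupling misses

Let $d=\lceil40m/p\rceil$, and let $\lambda_*$ denote the smallest positive eigenvalue of $L$.

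For the simple graph, take two complete graphs on $d+1$ nodes. Delete an edge $xy$ from the first and an edge $x'y'$ from the second, then add $xx'$ and $yy'$. The result is $d$-regular, with diameter at most $5$ and degree sum $2d(d+1)$. On a connected simple graph, $\lambda_*$ is at least the reciprocal of the product of these two quantities (Chung, 1997, Lemma 1.9). Hence $\lambda_*\ge c/m^2$.

For the weighted graph, take a $4$-cycle with alternating weights $1-1/d$ and $1/d$. Its two heavy edges form the two halves, and $\lambda_*=2/d\ge c/m$.

In both graphs, the entries of $S$ joining opposite halves sum to $4/d$. Since $S$ is doubly stochastic, the expected total number of crossings under any coupling is
$$m\sum_{k\ge1}q^k\,\frac4d\le\frac1{10}.$$

Let $u$ be the normalised indicator of the first half. With probability at least $\frac9{10}$ no walker crosses, and then $Mu$ vanishes on the second half. The projection of $u$ onto the constants has norm $\frac12$ on that half, and $K^nu$ lies within $(1+t\lambda_*)^{-1}$ of this projection. The error is therefore at least $\frac14$ once $t\lambda_*\ge3$. This proves part 1.

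#### A.5.2 Reducing the construction to first steps

For part 2, let the graph be simple and $d$-regular. Put $m'=mq$ and $J=J_t$, and write $\|A\|_J=\|J^{1/2}AJ^{1/2}\|$.

We will construct a random nonnegative integer matrix $F$ with all row sums equal to $m'$, such that $\widehat L=I-\operatorname{sym}F/m'$ satisfies
$$\mathbb EF=m'S,\qquad \mathbb E\|\widehat L-L\|_J\le C\gamma.\tag{11}$$

Such a matrix defines a coupling. At each node $i$, put the $m$ walkers in uniformly random order. Give $m'$ of them the first steps listed in row $i$ of $F$, and terminate the rest. Continue the surviving walks independently. Each walker steps first to $y$ with probability $\mathbb EF_{iy}/m=qS_{iy}$, so its marginal law is correct.

It also gives the required accuracy. By (11), $\|\widehat L-L\|_J\le10C\gamma$ with probability at least $\frac9{10}$. Fix such an outcome. Since $J_\tau\preceq J$ for $\tau\le t$, Lemma A.2 applies to the deterministic matrix $K+\delta(L-\widehat L)=I-\delta\widehat L+O(\delta^2)$. Letting $n\to\infty$ gives $\|e^{-t\widehat L}-e^{-tL}\|\le C'\gamma$.

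It remains to prove (11).

#### A.5.3 Small degrees

Suppose that $d\le\sqrt t$. By Hall's theorem, $W=\Pi_1+\dots+\Pi_d$ for permutation matrices $\Pi_s$. Choose integers $h_s\in\{\lfloor m'/d\rfloor,\lceil m'/d\rceil\}$ with sum $m'$, and permute them uniformly. Put $F=\sum_sh_s\Pi_s$. Then $\mathbb EF=m'S$ and
$$\widehat L-L=\sum_s\Big(\frac{h_s}{m'}-\frac1d\Big)(I-\operatorname{sym}\Pi_s).$$
The matrices $I-\operatorname{sym}\Pi_s$ are positive semidefinite and sum to $dL$. Each coefficient has modulus at most $1/m'$. Thus $\|\widehat L-L\|_J\le d/m'\le C\gamma$.

#### A.5.4 Large degrees

Suppose that $d>\sqrt t$. Call a random vector $X$ *$\sigma$-subgaussian* if $\mathbb Ee^{\theta^\top X}\le e^{\sigma^2\|\theta\|^2/2}$ for all $\theta$. Such a vector is centred. We use two published results.

- **Vector balancing.** For vectors $x_\alpha$ of norm at most $1$, there are random signs $\chi_\alpha$ such that $\sum_\alpha\chi_\alpha x_\alpha$ is $\sqrt{40}$-subgaussian (Bansal et al., 2019).
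- **Subgaussian matrix series.** If $\chi$ is $\sigma$-subgaussian and the $A_\alpha$ are fixed symmetric $N\times N$ matrices with $N\ge2$, then
$$\mathbb E\Big\|\sum_\alpha\chi_\alpha A_\alpha\Big\|\le C\sigma\sqrt{\log N}\,\Big\|\sum_\alpha A_\alpha^2\Big\|^{1/2}.\tag{12}$$
This is the Gaussian series bound (Tropp, 2015, Theorem 4.1.1) combined with Talagrand's comparison inequality (Vershynin, 2018, Sec. 8.6).

**The halving procedure.** For a multiset of arcs with exactly $h$ leaving each node, define
$$\mathcal L_h=\frac1{2h}\sum_{\text{arcs }i\to y}\beta_{iy}\beta_{iy}^\top,\qquad v_h(y)=\frac12\Big(\frac{\operatorname{indeg}(y)}h-1\Big),$$
where now $\beta_{iy}=e_y-e_i$. When $h=m'$ and $F$ records the arc multiplicities,
$$\widehat L=\mathcal L_{m'}-\operatorname{diag}(v_{m'}).\tag{13}$$

Begin with $h_0=2^sm'$ independent uniform arcs from each node. By the law of large numbers, we may choose $s$ so large that
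$$\mathbb E\|\mathcal L_{h_0}-L\|_J\le\gamma,\qquad \mathbb E\|\operatorname{diag}(v_{h_0})\|_J\le\gamma.$$

To pass from $2h$ arcs per node to $h$, pair the arcs leaving each node. To a pair $\alpha=(i\to y,\ i\to y')$ associate the vector
$$x_\alpha=\frac1{\sqrt5}\big(e_\alpha,\ e_y-e_{y'},\ \sqrt d\,S(e_y-e_{y'})\big),$$
whose first component is indexed by the pairs. The columns of $S$ are nonnegative and have norm $d^{-1/2}$, so $\|x_\alpha\|\le1$. Draw signs by vector balancing. Keep the first arc of $\alpha$ if $\chi_\alpha=1$, and the second otherwise.

Put $z=\sum_\alpha\chi_\alpha(e_y-e_{y'})$. Given the current arcs, each of $\chi$, $z$ and $\sqrt d\,Sz$ is $C$-subgaussian. In particular, each arc is kept with probability $\frac12$. After $s$ halvings we therefore have $\mathbb EF=m'S$. The changes in one halving are
$$v_h-v_{2h}=\frac z{4h},\qquad \mathcal L_h-\mathcal L_{2h}=\frac1{4h}\sum_\alpha\chi_\alpha\big(\beta_{iy}\beta_{iy}^\top-\beta_{iy'}\beta_{iy'}^\top\big).\tag{14}$$

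**The potential.** Each coordinate $(S^2z)_y=(Se_y)^\top Sz$ is $(C/d)$-subgaussian. Hence
$$\mathbb E\|z\|_\infty\le C\sqrt{\log N},\qquad \mathbb E\|S^2z\|_\infty\le\frac{C\sqrt{\log N}}d.$$
For any vectors $x$ and $f$, Cauchy–Schwarz gives
$$|f^\top\operatorname{diag}(Lx)f|=\frac12\Big|\sum_{i,y}S_{iy}(x_i-x_y)(f_i^2-f_y^2)\Big|\le2\|x\|_\infty\|f\|\sqrt{2f^\top Lf}\le3\sqrt t\,\|x\|_\infty\,f^\top J^{-1}f .$$
Decompose $z=L(z+Sz)+S^2z$. Since $\|Sz\|_\infty\le\|z\|_\infty$ and $d>\sqrt t$,
$$\mathbb E\|\operatorname{diag}(z)\|_J\le6\sqrt t\,\mathbb E\|z\|_\infty+t\,\mathbb E\|S^2z\|_\infty\le C\sqrt{t\log N}.$$
Summing the first identity of (14) over $h=m',2m',\dots,h_0/2$ yields
$$\mathbb E\|\operatorname{diag}(v_{m'})\|_J\le\gamma+\frac{C\sqrt{t\log N}}{m'}\le C\gamma.\tag{15}$$

**The Laplacian.** Treating the eigenvalues of $S$ below and above $\frac12$ separately shows that $J\preceq2I+4tS^2$. Every arc therefore satisfies
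$$\beta_{iy}^\top J\beta_{iy}\le4+8t/d\le12\sqrt t.$$
Let $A_\alpha=J^{1/2}(\beta_{iy}\beta_{iy}^\top-\beta_{iy'}\beta_{iy'}^\top)J^{1/2}/(4h)$. Using $(A-B)^2\preceq2A^2+2B^2$ for symmetric matrices, we get
$$\sum_\alpha A_\alpha^2\preceq\frac{6\sqrt t}h\,J^{1/2}\mathcal L_{2h}J^{1/2}.$$
Apply (12) conditionally on the current arcs, and then Jensen's inequality:
$$\mathbb E\|\mathcal L_h-\mathcal L_{2h}\|_J\le C\Big(\frac{\sqrt t\log N}h\ \mathbb E\|\mathcal L_{2h}\|_J\Big)^{1/2}.$$

Let $x_*$ be the maximum of $\mathbb E\|\mathcal L_h-L\|_J$ over the finitely many stages. Since $\|L\|_J\le1$, summing the last display gives
$$x_*\le\gamma+C\gamma\sqrt{1+x_*}.$$
As $\gamma\le1$, it follows that $x_*\le C\gamma$. Together with (13) and (15), this proves (11), and hence part 2. ∎
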